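\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\BPP}{\mathcal{BPP}}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\clash}{clash}

\title{Nearly tight hardness of stochastic weighted completion time minimization for capacitated parallel machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-preemptive scheduling of $N$ jobs on capacitated parallel machines when the durations are independent random variables with known distributions. The goal is to minimize the expected weighted sum of completion times, and the benchmark is an optimal adaptive policy. Cohen, Cohen and Zaks gave a constant approximation algorithm for deterministic durations and proposed the stochastic setting as a research direction. We determine how the approximability of this setting depends on $\Delta$, the largest squared coefficient of variation of a duration. For two or more machines, a simple list policy has approximation ratio $\max\{4,3+2\Delta\}$. Our main result is that the linear dependence on $\Delta$ is essentially optimal. When the number of machines is part of the input, it is $\NP$-hard to approximate the optimal expected cost within $O((1+\Delta)^{1-\epsilon})$, for every fixed $\epsilon>0$. With unit weights, it is $\NP$-hard to approximate it within $O(N^{1/2-\epsilon})$. No polynomial-time policy attains either ratio unless $\NP\subseteq\BPP$. These results need only one resource and three possible durations. With two resources, the hardness factor rises to $N^{1-\epsilon}$, while a ratio of $N$ is always attainable.
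\end{abstract}

\section{Introduction}

This paper studies capacitated machine scheduling with uncertain processing times. A capacitated machine, such as a server in a cloud computing environment, runs several jobs at once as long as their total demand is within its capacity. A job's demand is usually declared in advance. Its duration, however, is often known only through statistics of earlier jobs. When jobs cannot be interrupted or moved, the scheduler must commit capacity without knowing when it will be returned.

For known durations, Cohen, Cohen and Zaks~\cite{CCZ} gave a constant approximation algorithm for minimizing the weighted sum of completion times. It is based on the Weighted Smallest Volume First (WSVF) priority rule, and its guarantee tends to $4$ as the number of machines grows. They asked for performance guarantees when the durations are described by probability distributions, and also for an extension to several resources.

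The non-capacitated stochastic problem has a long history. A solution is a \emph{policy}, which may adapt its decisions to the completions it has observed. M\"ohring, Schulz and Uetz~\cite{MSU} showed that ordering the jobs by expected processing time over weight is an $O(1+\Delta)$-approximation on identical machines, where $\Delta$ is the largest squared coefficient of variation of a processing time. The same linear term appears in many later guarantees~\cite{SSU,GMUX,Jager}, and a central question in the area has been whether it is necessary. Lower bounds that grow with $\Delta$ are known for restricted classes of policies~\cite{SSU,EFMM}, but they do not exclude a better policy of another form.

We answer this question for capacitated machines. On two or more machines, the approach of~\cite{CCZ} extends with a loss that is linear in $\Delta$. Under standard complexity assumptions, no polynomial-time method achieves a smaller power of $\Delta$.

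\subsection{Contributions and Techniques}

Let $N$ be the number of jobs and $M$ the number of machines, and fix $\epsilon>0$. In the hardness results, $M$ is part of the input. Our contributions are the following.
\begin{enumerate}
\item A polynomial-time policy with approximation ratio $\max\{4,3+2\Delta\}$ for $M\geq 2$ machines (Theorem~\ref{thm:upper}).
\item $\NP$-hardness of approximating the optimal expected cost within $O((1+\Delta)^{1-\epsilon})$, and, for unit weights, within $O(N^{1/2-\epsilon})$. No polynomial-time policy attains these ratios unless $\NP\subseteq\BPP$ (Theorem~\ref{thm:hard}).
\item For two resources, $\NP$-hardness within $O(N^{1-\epsilon})$, even with unit weights and identically distributed durations. A ratio of $N$ is always attainable (Theorem~\ref{thm:two}, in the appendix).
\end{enumerate}
The first result is a direct combination of the arguments in~\cite{CCZ} and~\cite{MSU}. The second is our main contribution. To the best of our knowledge, it is the first polynomial inapproximability bound for a stochastic min-sum scheduling problem with independent durations whose deterministic version has a constant approximation.

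The reduction starts from jobs that are almost always short and occasionally very long. If the machines have room for all the long jobs, then the short jobs finish almost immediately. If slightly too little room is available, then many short jobs wait behind long ones. This sensitivity to the number of machines was pointed out by Gupta, Moseley and Zhou~\cite{GMZ}. We use it to turn a small gap in a packing problem into a large gap in cost.

For the number of long jobs to be predictable, each job type needs many copies, and the packing problem then becomes fractional. With two resources, fractional packing is still hard enough for our purpose. With one resource it has a fully polynomial approximation scheme~\cite{KK}, so the hardness must come from elsewhere.

We obtain it by making the policy place jobs before it learns which of them will stay. Each machine first receives many small jobs, whose types are the vertices of a graph. A sparse random subset of these jobs survives for a long time. Large jobs, called locks and keys, must then be packed around the survivors. Their demands ensure that a machine wastes capacity whenever it has two survivors of equal or adjacent types. The expected waste is therefore essentially a \emph{quadratic} function of the initial placement, and by Tur\'an's theorem it is small only if the graph has a large independent set. Finally, we hide each survivor among very many jobs of medium duration. This keeps $\Delta$ close to the gap in cost and gives the tight exponent.

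\subsection{Prior Work}

For deterministic capacitated machines, Im, Naghshnejad and Singhal~\cite{INS} obtained a constant approximation for the non-weighted sum of completion times, and~\cite{CCZ} treated arbitrary weights. Fox and Korupolu~\cite{FK} studied online weighted flow time with preemption. Fan and Liang~\cite{FL} studied online non-preemptive scheduling with several resources. These works do not model durations as random variables.

In stochastic scheduling without capacities, ordering the jobs by expected processing time over weight is optimal on one machine~\cite{Rothkopf}. The guarantee of~\cite{MSU} for identical machines was extended to unrelated machines by Skutella, Sviridenko and Uetz~\cite{SSU}, and to online arrivals in~\cite{GMUX,Jager}. Policies that fix the machine assignment in advance can lose a factor of $\Omega(\Delta)$~\cite{SSU}, and index policies can lose $\Omega(\Delta^{1/4})$~\cite{EFMM}.

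Some guarantees for identical machines do not depend on $\Delta$. For unit weights, Im, Moseley and Pruhs~\cite{IMP} gave an $O(\log^2N+M\log N)$-approximation, and~\cite{GMZ} gave an $\tilde O(\sqrt M)$-approximation for Bernoulli jobs. On the complexity side, Moseley, Pruhs, Uetz and Zhou~\cite{MPUZ} proved that computing the optimal expected cost on identical machines is $\#\mathcal P$-hard. That result concerns exact computation. Our reductions rely on non-uniform demands and do not apply to the non-capacitated problem.

\section{Formal Problem Definition}

An instance consists of $N$ jobs, all available at time $0$, and $M$ identical machines of capacity $1$. Job $j$ has a weight $w_j>0$, a demand $d_j\in(0,1]$ and a random processing time $P_j>0$. The processing times are independent, and each distribution is given as a finite list of rational values and probabilities. We write
\[
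\mu_j=\E[P_j],\qquad \Delta=\max_j\frac{\operatorname{Var}(P_j)}{\mu_j^2},
\]
so that $\E[P_j^2]\leq(1+\Delta)\mu_j^2$.

A job started at time $S_j$ stays on its machine during $[S_j,C_j)$, where $C_j=S_j+P_j$. At all times, the demands of the jobs running on a machine must sum to at most $1$. A policy decides when and where to start each job. Its decisions at time $t$ may depend on the instance, on its own random choices, and on the starts and completions observed up to time $t$. In particular,
\begin{equation}\label{eq:indep}
S_j\text{ is independent of }P_j\quad\text{for every job }j.
\end{equation}
The cost of a policy is $\E[\sum_jw_jC_j]$, and $\OPT$ is the infimum of this cost over all policies. A policy is a $\rho$-approximation if its cost is at most $\rho\cdot\OPT$ on every instance. It is \emph{polynomial-time} if its total computation, for every realization, is polynomial in the input size.

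We use the following form of the Chernoff bound. If $X$ is a sum of independent indicator variables, $\E[X]\leq\nu$ and $0<x\leq\nu$, then
\begin{equation}\label{eq:chernoff}
\Pr\bigl[X\geq\E[X]+x\bigr]\leq e^{-x^2/(3\nu)}.
\end{equation}

\section{WSEVF Policy and Analysis}

The Weighted Smallest Expected Volume First (WSEVF) policy is a stochastic version of WSVF. It reserves an amount $\sigma_j\geq d_j$ of capacity for job $j$, which we call the job's size. Since durations are unknown, it starts the jobs strictly in the order of its list.

\begin{algorithm}[H]
\caption{WSEVF with sizes $\sigma_j\in[d_j,1]$}
Number the jobs in non-decreasing order of $\sigma_j\mu_j/w_j$, and set $S_0=0$\;
\For{$j=1,2,\dots$}{
Start $j$ at the first time $S_j\geq S_{j-1}$ at which the jobs running on some machine have total size at most $1-\sigma_j$, and use that machine\;
}
\end{algorithm}

\smallskip
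To handle arbitrary demands, we separate the low and high demand jobs as in~\cite{CCZ}.

\begin{algorithm}[H]
\caption{HYBRID-WSEVF for $M\geq2$}
Run WSEVF on $\{j:d_j\leq 1/2\}$ with $\sigma_j=d_j$, using $M-\lceil M/4\rceil$ machines\;
Run WSEVF on $\{j:d_j>1/2\}$ with $\sigma_j=1$, using the other $\lceil M/4\rceil$ machines\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $M\geq2$, HYBRID-WSEVF is a $\max\{4,3+2\Delta\}$-approximation.
\end{theorem}

Fix one of the two classes, number its jobs as WSEVF does, and let $v_j=\sigma_j\mu_j$. All sums in this section range over that class. We first bound the start times.

\begin{lemma}\label{lem:start}
Under HYBRID-WSEVF, $\E[S_j]\leq\frac4M\sum_{k<j}v_k$.
\end{lemma}
\begin{proof}
At any time before $S_j$, the first unstarted job of the class fits on none of the machines of the class, and these machines run only jobs that precede $j$. The low demand class has at least $M/2$ machines, each loaded above $1/2$. The high demand class has at least $M/4$ machines, each running a job of size $1$. In both cases $\frac M4S_j\leq\sum_{k<j}\sigma_kP_k$, and we take expectations.
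\end{proof}

The next lemma is the inequality of~\cite{MSU}, with volumes in place of processing times.

\begin{lemma}\label{lem:msu}
The start times $S_j^*$ of any policy on $M$ machines satisfy
\[
\frac1M\sum_jw_j\sum_{k<j}v_k\leq\sum_jw_j\Bigl(\E[S_j^*]+\frac{1+\Delta}2\mu_j\Bigr).
\]
\end{lemma}
\begin{proof}
Fix $\ell$, and let $f(t)$ be the total size of the jobs among $1,\dots,\ell$ that run at time $t$. For either class, $f(t)\leq M$. Hence, in every realization,
\[
\sum_{j\leq\ell}\sigma_jP_j\Bigl(S_j^*+\frac{P_j}2\Bigr)=\int_0^\infty tf(t)\,dt\geq\frac1{2M}\Bigl(\sum_{j\leq\ell}\sigma_jP_j\Bigr)^2.
\]
Taking expectations and using~\eqref{eq:indep} and Jensen's inequality gives
\[
\sum_{j\leq\ell}v_j\Bigl(\E[S_j^*]+\frac{1+\Delta}2\mu_j\Bigr)\geq\frac1{2M}\Bigl(\sum_{j\leq\ell}v_j\Bigr)^2\geq\frac1M\sum_{j\leq\ell}v_j\sum_{k<j}v_k.
\]
We multiply this by $w_\ell/v_\ell-w_{\ell+1}/v_{\ell+1}\geq0$, where the second ratio is read as $0$ for the last job, and sum over $\ell$.
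\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Compare with any policy. By Lemmas~\ref{lem:start} and~\ref{lem:msu}, the cost of HYBRID-WSEVF on one class is at most
\[
\sum_jw_j\bigl(4\E[S_j^*]+(3+2\Delta)\mu_j\bigr)\leq\max\{4,3+2\Delta\}\sum_jw_j\E[S_j^*+P_j].
\]
Adding the bounds for the two classes proves the theorem.
\end{proof}

\section{Hardness of Approximation for all Policies}

We now show that the dependence on $\Delta$ in Theorem~\ref{thm:upper} cannot be reduced to a smaller power.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1/2)$. Consider instances in which $M\geq2$ is part of the input and all processing times take values in a common set of three numbers. It is $\NP$-hard to approximate $\OPT$
\begin{enumerate}[label=(\alph*)]
\item within a factor $O((1+\Delta)^{1-\epsilon})$, even with only two distinct weights;
\item within a factor $O(N^{1/2-\epsilon})$, even with unit weights.
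\end{enumerate}
Moreover, no polynomial-time policy attains either ratio unless $\NP\subseteq\BPP$.
\end{theorem}

We reduce from 3-coloring. Let $G$ be a graph with $n$ vertices. By adding isolated vertices, we may assume that $n$ exceeds any given constant. In the lemmas below, $O(\cdot)$ hides only absolute constants.

\subsection{The Instance}

Define a graph $H$ on the $h=3n$ pairs $(x,c)$, where $x$ is a vertex of $G$ and $c\in\{1,2,3\}$. Join $(x,c)$ to $(x,c')$ for $c\neq c'$, and join $(x,c)$ to $(y,c)$ for every edge $xy$ of $G$. We identify the vertices of $H$ with $V=\{1,\dots,h\}$. The independent sets of size $n$ in $H$ are exactly the proper 3-colorings of $G$. Shifting the colors cyclically gives the following.

\begin{observation}\label{obs:color}
If $G$ is 3-colorable, then $V$ splits into three independent sets $K_1,K_2,K_3$ of size $n$. Otherwise, every independent set of $H$ has size at most $n-1$.
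\end{observation}

We encode the vertices by a standard Sidon-type construction. Let
\[
a_v=2(7h^3+2hv^2+v)\quad(v\in V),\qquad a_0=0,\qquad A=20h^3.
\]
For $v\in V$, the code $a_v$ is even and $0.7A<a_v\leq A$. For a multiset $Y$ over $V$, let $a(Y)$ be the sum of the codes of its elements.

\begin{claim}\label{clm:code}
If $Y$ and $e$ are multisets over $V$ with $|e|\leq2$ and $a(Y)=a(e)$, then $Y=e$.
\end{claim}
\begin{proof}
One code lies in $(0.7A,A]$, a sum of two lies in $(1.4A,2A]$, and a sum of three or more exceeds $2.1A$. Hence $|Y|=|e|$. The codes are distinct, so only $|e|=2$ remains. The number $(a_u+a_v)/2-14h^3$ equals $2h(u^2+v^2)+(u+v)$, where $2\leq u+v\leq2h$. It therefore determines $u+v$ and $u^2+v^2$, and these determine $\{u,v\}$.
\end{proof}

\paragraph{Parameters and machines.}
The instance has two integer parameters, $R$ and $\kappa$, with $n^{10}\leq R\leq2^n$ and $\kappa\in\{R,R^2\}$. Set
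\[
\lambda=n^{-10},\qquad m=2\lambda^{-7},\qquad z=m\lambda^3.
\]
We will measure all error terms in multiples of $z$. There are $M=3m+n^6z$ machines, and $M\leq4m$. To keep the demands integral, we scale the capacity to $5U$, where $U=n\kappa A/5$.

\paragraph{Jobs.}
A \emph{label} is a multiset of at most two vertices that is not an edge of $H$. A label $\{v,v\}$ is called a \emph{loop}. Let $b_e=a(e)+1$ if $e$ is a loop, and $b_e=a(e)$ for every other label. For the non-empty labels define
\[
t_{\{v\}}=m\lambda,\qquad t_{\{u,v\}}=m\lambda^2\quad(u\neq v),\qquad t_{\{v,v\}}=m\lambda^2/2,
\]
and choose $t_\emptyset$ so that $\sum_et_e=3m$. Writing $e(v)$ for the multiplicity of $v$ in $e$, define
\begin{equation}\label{eq:keys}
k_v=\sum_ee(v)\,t_e-m\lambda\quad(v\in V),\qquad k_0=6m-\sum_{v\in V}k_v.
\end{equation}
All the numbers $t_e$ and $k_v$ are non-negative integers. The jobs are listed in Table~\ref{tab:jobs}. Locks and keys are together called \emph{large} jobs, and keys of type $0$ are called \emph{blank}. There are $N=hm\kappa R+9mR$ jobs, of $O(n^2)$ types.

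\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
job type & demand & number of jobs & weight\\
\midrule
small job $v$, for $v\in V$ & $a_v$ & $m\kappa R$ & $1$\\
lock $e$, for each label $e$ & $3U-b_e$ & $t_eR$ & $\kappa/R$\\
key $v$, for $v\in V\cup\{0\}$ & $U+a_v$ & $k_vR$ & $\kappa/R$\\
\bottomrule
\end{tabular}
\caption{The jobs of the reduction. A machine of capacity $5U$ can hold lock $e$, two keys and some small jobs if the codes of these keys and small jobs sum to at most $b_e$.}
\label{tab:jobs}
\end{table}

\paragraph{Processing times.}
Let $T=NR$ and $L=RT$. A job is \emph{short}, \emph{medium} or \emph{long} if its processing time is $1$, $T$ or $L$, respectively. Every job is short with probability $1-1/R$. A large job that is not short is long. A small job that is not short is long with conditional probability $\lambda/\kappa$, and medium otherwise. Thus the expected number of long jobs is $m\lambda$ for each small type, $t_e$ for lock $e$, and $k_v$ for key $v$.

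\subsection{The Colorable Case}

\begin{lemma}\label{lem:yes}
If $G$ is 3-colorable, then $\OPT\leq13nm\kappa T$.
\end{lemma}
\begin{proof}
We describe a policy. A \emph{position} is a reservation of capacity on a machine for one job of a given type. To \emph{try} a job means to start it in a free position of its type and wait one time unit. If the job is short, the position becomes free again. If a job is to be tried and there is no place for it, the policy \emph{gives up}: it waits for all running jobs and then runs the remaining jobs one at a time.

\emph{Stage 1.} Designate $3m$ \emph{main} machines, $m$ for each set $K_c$ of Observation~\ref{obs:color}. A main machine of $K_c$ has $\kappa$ positions for each small type $v\in K_c$. They fit because $n\kappa A=5U$. For each $v\in V$, we also take $z$ further machines with $\kappa$ positions of type $v$ each. The remaining $(n^6-h)z$ machines are \emph{spare}. The policy tries all small jobs one after another, which takes at most $N$ time units. It then waits until time $N+T$, when only the long small jobs are still running. Let $Y_i$ be the multiset of types of the long jobs on main machine $i$.

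Call the realization \emph{typical} if the following hold:
\begin{enumerate}[label=(\roman*)]
\item each small type has fewer than $\kappa(m+z)$ jobs that are not short;
\item for each job type, the number of long jobs is at most its expectation plus $z$;
\item for each label $e\neq\emptyset$, at most $t_e+z$ main machines have $Y_i=e$;
\item at most $n^3z/2+z$ main machines have $|Y_i|\geq3$.
\end{enumerate}
For (iii) and (iv), condition on the set of short jobs. This fixes the placement in Stage~1, and the multisets $Y_i$ are then independent. A non-empty label can occur on at most $m$ main machines. On each of them, its probability is at most $\lambda$ for a single vertex, $\lambda^2$ for two distinct vertices, and $\binom\kappa2(\lambda/\kappa)^2\leq\lambda^2/2$ for a loop. So the count in (iii) has mean at most $t_e$. The count in (iv) has mean at most $3m(n\lambda)^3/6=n^3z/2$.

We apply~\eqref{eq:chernoff} with $(\nu,x)=(\kappa m,\kappa z)$ in (i), and with $(\nu,x)=(6m,z)$ in (ii)--(iv). Since $z^2/(18m)=n^{10}/9$, the realization is typical except with probability $O(n^2)e^{-n^{10}/9}$. We show that the policy does not give up on a typical realization. For Stage~1, this follows from (i).

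\emph{Stage 2.} At time $N+T$, the policy replaces the old positions by positions for large jobs. Create $t_e$ tokens for each label $e$, which makes $3m$ tokens in total. For each $e\neq\emptyset$, match as many main machines with $Y_i=e$ as possible to tokens of label $e$. Discard the unmatched main machines with $Y_i\neq\emptyset$, and let $D$ be their number. Since the sets $K_c$ are independent, every $Y_i$ with at most two elements is a label. By (iii) and (iv), $D\leq n^3z$. Give one of the remaining tokens to each empty main machine. Exactly $D$ tokens are left unused.

A machine with a token of label $e$ gets a position for lock $e$ and two key positions. If $Y_i=e$, both key positions are blank. If the machine is empty, the key types are the elements of $e$, padded with blanks. In both cases the total load, including $Y_i$, is $5U-b_e+a(e)\leq5U$.

We count the positions of each type. Lock $e$ has at least $t_e-D$ positions. By~\eqref{eq:keys}, a vertex $v$ occurs $k_v+m\lambda$ times on the tokens. By (ii), at most $m\lambda+z$ of these occurrences are on tokens matched to non-empty machines, and at most $2D$ are on unused tokens. So key $v$ has at least $k_v-z-2D$ positions. If it has more than $k_v$, we turn the surplus into blank positions, which only lowers the loads. There are then at least $2(3m-D)-\sum_{v\in V}k_v=k_0-2D$ blank positions.

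The policy now tries the large jobs one after another. If a job's type has no free position, the job is tried on an empty spare machine. By (ii), each type leaves at most $2z+2D$ long jobs on spare machines. Altogether this is $O(n^5z)<(n^6-h)z$, so an empty spare machine is always available.

\emph{Cost.} If the policy does not give up, every small job starts by time $N=T/R$ and every large job starts by time $2N+T$. A small job has mean processing time at most $1+T/R+\lambda T/\kappa\leq3T/R$, and a large job has mean at most $1+T$. If the policy gives up, all jobs finish by time $3NL$, and the total weight is at most $N\kappa$. Since $N$ and $R$ are $2^{O(n)}$, this event contributes at most $\kappa T$ to the expected cost. Hence
\[
\OPT\leq hm\kappa R\cdot\frac{4T}R+9mR\cdot\frac\kappa R\cdot3T+\kappa T\leq13nm\kappa T.\qedhere
\]
\end{proof}

\subsection{The Non-colorable Case}

We measure the delays of a policy by the random variable
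\[
Q=\frac{|\{j\text{ small}:S_j\geq T\}|}{\kappa R}+\frac{|\{j\text{ large}:S_j\geq L\}|}{R}.
\]
Each job counted in the first term costs at least $T$, and each job counted in the second costs at least $(\kappa/R)L=\kappa T$. Therefore:

\begin{observation}\label{obs:Q}
In every realization, $\sum_jw_jC_j\geq\kappa RT\cdot Q$.
\end{observation}

\begin{lemma}\label{lem:no}
If $G$ is not 3-colorable, then every policy has $\E[Q]\geq z$.
\end{lemma}

The proof rests on an inequality that holds for each machine separately. Let $\Lambda=7A$. The \emph{price} of a large job is its demand with $U$ replaced by $\Lambda$. That is, lock $e$ has price $3\Lambda-b_e$, and key $v$ has price $\Lambda+a_v$. All prices lie in $(0,3\Lambda]$. Two small jobs \emph{clash} if their types are equal or adjacent in $H$. For a set $Y$ of small jobs, $\clash(Y)$ is the number of clashing pairs in $Y$, and $a(Y)$ is its total demand.

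\begin{claim}\label{clm:machine}
If a set $Y$ of small jobs and a set $Z$ of large jobs fit together on one machine, then
\[
\price(Z)+a(Y)+\clash(Y)\leq5\Lambda+6A\binom{|Y|}3.
\]
\end{claim}
\begin{proof}
Count three units for each lock in $Z$ and one unit for each key. Since $b_e\leq2A+1$ and $U>4A+2$, a machine cannot hold two locks, a lock and three keys, or six keys. So $Z$ has at most five units. If it has at most four, then
\begin{equation}\label{eq:four}
\price(Z)\leq4\Lambda+4A=5\Lambda-3A.
\end{equation}
If it has exactly five, then $\price(Z)-5\Lambda$ equals the demand of $Z$ minus $5U$. Hence
\begin{equation}\label{eq:five}
\price(Z)+a(Y)\leq5\Lambda,
\end{equation}
with equality only if $Y\cup Z$ fills the machine exactly.

Suppose first that $|Y|\geq3$. Then $|Y|$ and $\binom{|Y|}2$ are both at most $3\binom{|Y|}3$, so $a(Y)+\clash(Y)\leq6A\binom{|Y|}3$. As $\price(Z)\leq5\Lambda$, the claim follows.

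Now let $|Y|\leq2$, so that $a(Y)+\clash(Y)\leq2A+1$. The claim follows from~\eqref{eq:four} or~\eqref{eq:five}, unless $Z$ has five units and $Y$ is a clashing pair. In that case, by integrality, it suffices to show that the machine is not exactly full. Assume that it is. Five keys leave no room for $Y$, so $Z$ consists of a lock $e$ and two keys $u,v\in V\cup\{0\}$, with
\[
b_e=a(Y)+a_u+a_v.
\]
The right-hand side is even, so $e$ is not a loop and $b_e=a(e)$. By Claim~\ref{clm:code}, both keys are blank and $e$ is the multiset of types of $Y$. This is impossible, because $Y$ is a clashing pair while $e$ is neither a loop nor an edge.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Assume that some policy has $\E[Q]<z$. For each machine $i$, define the following sets:
\begin{itemize}
\item $X_i$, the small jobs that start on $i$ before time $T$ and are not short;
\item $Y_i$, the long jobs in $X_i$;
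\item $Z_i$, the long large jobs that start on $i$ before time $L$.
\end{itemize}
All jobs of $X_i$ are running just before time $T$, so $|X_i|\leq5U/(0.7A)\leq2n\kappa$. All jobs of $Y_i\cup Z_i$ are running just before time $L$, so Claim~\ref{clm:machine} applies to $Y_i$ and $Z_i$. We bound the expectation of each term of that claim, summed over the machines.

By~\eqref{eq:indep}, a large job $j$ lies in $\bigcup_iZ_i$ with probability $\Pr[S_j<L]/R$. Using~\eqref{eq:keys} and the fact that there are $h$ loops, we obtain
\begin{align}
\E\Bigl[\sum_i\price(Z_i)\Bigr]&\geq\sum_et_e(3\Lambda-b_e)+\sum_{v\in V\cup\{0\}}k_v(\Lambda+a_v)-3\Lambda z\notag\\
&=15m\Lambda-m\lambda\,a(V)-\frac{hm\lambda^2}2-3\Lambda z.\label{eq:price}
\end{align}
Likewise, a small job $j$ lies in $\bigcup_iX_i$ with probability $\Pr[S_j<T]/R$, and in $\bigcup_iY_i$ with probability $\Pr[S_j<T]\,\lambda/(\kappa R)$. Hence
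\begin{gather}
\kappa(hm-z)\leq\E\Bigl[\sum_i|X_i|\Bigr]\leq\kappa hm,\label{eq:X}\\
\E\Bigl[\sum_ia(Y_i)\Bigr]\geq m\lambda\,a(V)-Az.\label{eq:linear}
\end{gather}

For the remaining terms, we use that the policy cannot tell medium jobs from long ones before time $T$. Condition on the set of short jobs and on the policy's random choices. No other job completes before time $T$, so this determines every decision made before $T$, and with it all the sets $X_i$. Under this conditioning, each job of $X_i$ is long independently with probability $\lambda/\kappa$. Consequently,
\begin{equation}\label{eq:cubic}
\E\Bigl[\sum_i\binom{|Y_i|}3\Bigr]\leq M\,\frac{(2n\lambda)^3}6=O(n^3z),
\end{equation}
and $\E[\clash(Y_i)]=(\lambda/\kappa)^2\,\E[\clash(X_i)]$.

Tur\'an's theorem~\cite{Turan} implies that a graph with $x$ vertices and no independent set of size greater than $r$ has at least $x^2/(2r)-x/2$ edges. By Observation~\ref{obs:color}, any $n$ small jobs contain a clashing pair. We apply the theorem with $r=n-1$ to the clashing pairs of each $X_i$, and then use the Cauchy--Schwarz inequality:
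\[
\sum_i\clash(X_i)\geq\frac{(\sum_i|X_i|)^2}{2(n-1)M}-\frac12\sum_i|X_i|.
\]
Jensen's inequality and~\eqref{eq:X} now give
\begin{align}
\E\Bigl[\sum_i\clash(Y_i)\Bigr]&\geq\frac{\lambda^2(hm-z)^2}{2(n-1)M}-\frac{hm\lambda^2}{2\kappa}\notag\\
&\geq\frac{hm\lambda^2}2\cdot\frac n{n-1}\,(1-2n^6\lambda^3)-\frac{hz}2\notag\\
&\geq\frac{hm\lambda^2}2+\frac32m\lambda^2-O(nz).\label{eq:quad}
\end{align}
The second line uses $h=3n$, $z=m\lambda^3$, $M=3m+n^6z$ and $\kappa\geq1/\lambda$.

Finally, sum Claim~\ref{clm:machine} over all machines and take expectations. By~\eqref{eq:price}, \eqref{eq:linear} and~\eqref{eq:quad}, the left-hand side is at least $15m\Lambda+\frac32m\lambda^2-O(n^3z)$. By~\eqref{eq:cubic}, the right-hand side is at most $5\Lambda M+O(n^6z)=15m\Lambda+O(n^9z)$. Since $m\lambda^2=n^{10}z$, this is a contradiction for large $n$.
\end{proof}

\subsection{Choosing the Parameters}

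\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:yes}, $\OPT\leq13nm\kappa T$ if $G$ is 3-colorable. By Observation~\ref{obs:Q} and Lemma~\ref{lem:no}, $\OPT\geq\kappa RTz$ otherwise. The ratio between these bounds is
\[
\Gamma=\frac R{13n^{31}}.
\]
Take $R=n^{\lceil35/\epsilon\rceil}$. The instance can then be written down in polynomial time. It suffices to show that each approximation factor in the theorem is $o(\Gamma)$.

For (a), take $\kappa=R^2$, so that the weights are $1$ and $R$. A small job has $\mu_j\geq T/R$ and
\[
\E[P_j^2]\leq1+\frac{T^2}R+\frac{\lambda L^2}{\kappa R}\leq\frac{3T^2}R.
\]
A large job has $\mu_j\geq T$ and $\E[P_j^2]\leq1+RT^2$. Hence $1+\Delta\leq3R$, and $(1+\Delta)^{1-\epsilon}\leq3R/n^{35}=o(\Gamma)$.

For (b), take $\kappa=R$, so that all weights are $1$. Then $N\leq n^{72}R^2$, and $N^{1/2-\epsilon}\leq n^{36}R^{1-2\epsilon}\leq R/n^{34}=o(\Gamma)$.

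Finally, suppose that a polynomial-time policy attains one of these ratios. If $G$ is 3-colorable, Observation~\ref{obs:Q} shows that this policy has $\E[Q]\leq z/4$ for large $n$. Otherwise $\E[Q]\geq z$, by Lemma~\ref{lem:no}. Since $0\leq Q\leq(h+9)m$, polynomially many simulations of the policy estimate $\E[Q]$ within $z/4$ with high probability. This places 3-coloring in $\BPP$.
\end{proof}

A stronger assumption brings the lower bound within a polylogarithmic factor of Theorem~\ref{thm:upper}. Take $R=2^{\lceil\sqrt n\rceil}$ and $\kappa=R^2$. The instance has size $2^{O(\sqrt n)}$, and $R/4\leq1+\Delta\leq3R$, where the lower bound comes from the large jobs. Hence $(1+\Delta)/\log^{63}(2+\Delta)=o(\Gamma)$. Approximating $\OPT$ within a constant multiple of this factor in polynomial time would therefore decide 3-coloring in time $2^{O(\sqrt n)}$, contrary to the Exponential Time Hypothesis.

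\section{Conclusions and Future Work}

Uncertain durations change the approximability of capacitated machine scheduling. On two or more machines, ordering jobs by expected volume over weight within each demand class gives a ratio of $O(1+\Delta)$. When the number of machines is part of the input, no polynomial-time policy achieves a smaller power of $\Delta$ unless $\NP\subseteq\BPP$. In particular, the constant guarantee of~\cite{CCZ} does not extend to arbitrary distributions under this assumption.

We mention three remaining questions. The first concerns few machines: our reduction needs many of them, and Theorem~\ref{thm:upper} does not cover a single machine. The second is the best ratio in terms of $N$ for one resource, whose exponent lies between $1/2$ and $1$. The third concerns resource augmentation. The reduction depends on exact capacities, and it leaves open whether a ratio independent of $\Delta$ is possible when the policy receives slightly larger machines.

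\appendix
\section*{Appendix: The two-resource case}

Here each job has a demand for each of two resources, and the jobs running on a machine must respect both capacities. The rest of the model is unchanged. In this setting we can determine the best exponent of $N$.

\begin{theorem}\label{thm:two}
For any number of resources, there is a polynomial-time $N$-approximation policy. With two resources and $M$ part of the input, it is $\NP$-hard to approximate $\OPT$ within $O(N^{1-\epsilon})$ for every fixed $\epsilon>0$. This holds even if all weights are $1$ and all processing times have the same two-point distribution.
\end{theorem}
\begin{proof}
For the first statement, run the jobs one at a time in non-increasing order of weight. The cost is $\sum_j\mu_j\sum_{\ell\geq j}w_\ell\leq N\sum_jw_j\mu_j\leq N\cdot\OPT$.

For the second, we reduce from Partition. We are given positive integers $c_1,\dots,c_k$ with sum $2s$, and must decide whether some subset has sum $s$. We may assume that $k$ is large. Set
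\[
K=2ks+1,\qquad A=K^{k+1},\qquad g=s+\sum_{i=1}^kK^i.
\]
The machines have capacities $(kA+g,\,kA-g)$. For $i\in\{1,\dots,k\}$ and $x\in\{0,1\}$, job type $(i,x)$ has demands $(A+g_{i,x},\,A-g_{i,x})$, where $g_{i,x}=K^i+xc_i$.

Each job fits on an empty machine. Adding the two capacity constraints shows that a machine holds at most $k$ jobs, and $k$ jobs fit exactly when their values $g_{i,x}$ sum to $g$. No carries occur when $k$ such values are added in base $K$. So $k$ jobs fit exactly when each index $i$ appears once and the indices with $x=1$ form a solution of the Partition instance.

Let $z=k^3$, $m=2k^2z$ and $R=k^{\lceil8/\epsilon\rceil}$. Create $mR$ unit-weight jobs of each type, so that $N=2kmR=4k^6R$, and take $M=2m+2kz$ machines. Each job has processing time $L=NR$ with probability $1/R$, and $1$ otherwise.

Suppose that a solution exists. Its complement is also a solution, so $2m$ machines provide $m$ positions for every type. The other machines provide $z$ more positions per type. We try the jobs one after another, and give up if necessary, as in Lemma~\ref{lem:yes}. By~\eqref{eq:chernoff}, every type has fewer than $m+z$ long jobs, except with probability $2ke^{-k/6}$. In that event all jobs start by time $N$. Hence, for large $k$,
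\[
\OPT\leq N(N+1+L/R)+2ke^{-k/6}\cdot3N^2L\leq7kmL.
\]

Suppose that no solution exists. The long jobs that start before time $L$ all run simultaneously, so there are at most $(k-1)M\leq2km-m$ of them. By~\eqref{eq:indep}, the expected number of jobs that start before time $L$ is at most $R(2km-m)=N-mR$. Thus $\OPT\geq mRL$.

The ratio between the two bounds is $R/(7k)=N/(28k^7)$. Since $N^\epsilon\geq k^8$, it exceeds any constant multiple of $N^{1-\epsilon}$ for large $k$.
\end{proof}

\end{document}
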